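# Optimal order of convergence for finite-memory state and parameter estimation under rare excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiller and Müller showed that the error of a moving horizon estimator for states and constant parameters decays geometrically in the number $k$ of excited windows. We ask how much faster a finite-memory estimator can be. We consider deterministic estimators that update $m$ real registers continuously between excitations and may compute and store anything when an excitation occurs. Rates refer to disturbance-free runs with sufficiently separated excitations. For a polynomial system with $n$ states and one parameter, which the full data identify after one excitation, we prove that the best order of convergence for $m\ge n$ is exactly $\lfloor m/n\rfloor$. The optimal error is geometric for $n\le m<2n$ and is $\exp(-\Theta(\lfloor m/n\rfloor^k))$ for $m\ge 2n$. With $o\le n$ parameters, we determine the memory needed to exceed any integer order up to the factor $n/(n-o+1)$. The upper bounds come from a robust moving horizon estimator whose state prior is a Taylor polynomial in the parameter. It requires a compact convex parameter set and a smooth contracting observer. For a scalar system that is only Lipschitz, the exponent of Schiller and Müller is optimal for its memory as the horizon grows.

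## 1 Introduction

Many systems reveal their parameters only occasionally. During the long phases in between, an online estimator has to compress the incoming data without knowing which parts will matter at the next excitation. We quantify what this compression costs.

For state estimation under exponential detectability, moving horizon estimation (MHE) with a long enough horizon is exponentially stable, as is full information estimation [2–4]. Unknown parameters change the picture. In [5], a constant parameter prior yields practical stability without excitation. Schiller and Müller [1] update the parameter prior in excited windows and freeze it otherwise. Their bound holds for every excitation pattern and decays like $\mu^{kN}$ after $k$ excited windows of length $N$. A related bound for landmark estimation is given in [6]. We are not aware of a published result that decides whether geometric decay in $k$ is necessary.

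It is well known that an estimator can profit from tracking how the state depends on the parameter. First-order sensitivities appear in adaptive observers [7] and in linearized arrival costs [8]. Taylor expansions in a static parameter are used for particle filtering in [9], and supervisory observers [10] run a bank of observers at sampled parameter values. These works provide designs, but no limits valid for all estimators of a given size.

The closest limits come from root finding, where the order of an iteration is bounded in terms of the evaluations or linear functionals it uses [11, 12]. Such a restriction is needed there, since the root is itself a single nonlinear functional. In our problem, the right-hand side of the equation arrives after the function has been compressed. We can therefore admit every continuous compression, as in the theory of nonlinear widths [13]. Width bounds for one round do not automatically extend to several adaptive rounds [14], so we construct, at each excitation, a whole cube of parameters that the estimator cannot tell apart.

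*Contribution:* Let $D_q=\binom{q+o}{o}$. For every $n\ge o$, we give a polynomial system satisfying the assumptions of [1] on which no deterministic estimator with fewer than $(n-o+1)D_q$ continuously updated registers has order above $q$, if the excitations are far enough apart (Section 3). Two scalar examples show that limited smoothness caps the order for every $m$. For systems with a smooth contracting observer and a compact convex parameter set, we design an MHE scheme that uses $nD_{q-1}$ registers besides its data window (Section 4). It is robust to disturbances and has order $q$ when they vanish and excitation is rare. For one parameter the bounds on the order coincide (Section 5). For several parameters they coincide on certain ranges of $m$, and a gap remains elsewhere.

*Notation:* The integers are denoted by $\mathbb I$, and $\|\cdot\|$ is the Euclidean norm. Cubes are closed and parallel to the axes. For multi-indices, $p^\gamma=\prod_i p_i^{\gamma_i}$, $\binom\gamma\alpha=\prod_i\binom{\gamma_i}{\alpha_i}$, and $|\alpha|=\sum_i\alpha_i$. The number $D_q$ is the dimension of the space of polynomials of degree at most $q$ in $o$ variables.

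## 2 Problem setup and preliminaries

As in [1], the plant is
$$x_{t+1}=f(x_t,u_t,w_t,p),\qquad y_t=h(x_t,u_t,w_t,p),\tag{1}$$
with state $x_t\in\mathbb R^n$, known input $u_t$, disturbance $w_t$, and constant parameter $p\in\mathbb R^o$. The maps $f,h$ are continuous. Trajectories lie in the set $\mathbb Z$ of all $(x,u,w,p)\in\mathbb X\times\mathbb U\times\mathbb W\times\mathbb P$ with $f(x,u,w,p)\in\mathbb X$, where the four factors are closed. Differences between two trajectories with the same input are written $\Delta x$, $\Delta w$, $\Delta y$, $\Delta p$.

The detectability condition [1, Ass. 1] asks for a function $U(x,\tilde x)$, bounded above and below by positive definite quadratic forms in $\Delta x$, such that
$$U(x^+,\tilde x^+)\le\eta_{\rm x}U(x,\tilde x)+\|\Delta p\|^2_{S_{\rm x}}+\|\Delta w\|^2_{Q_{\rm x}}+\|\Delta y\|^2_{R_{\rm x}},\qquad\eta_{\rm x}<1.\tag{2}$$

**Definition 1 (Excited pair [1, Def. 2]).** Given positive definite weights and $\eta_{\rm p}\in(0,1)$, two trajectories on the window $[\tau-N,\tau-1]$ form an excited pair if
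$$\|\Delta p\|^2_{S_{\rm p}}\le\eta_{\rm p}^N\|\Delta x_{\tau-N}\|^2_{P_{\rm p}}+\sum_{j=0}^{N-1}\eta_{\rm p}^j\big(\|\Delta w_{\tau-1-j}\|^2_{Q_{\rm p}}+\|\Delta y_{\tau-1-j}\|^2_{R_{\rm p}}\big).$$

For large $N$ and $w=0$, [1, Thm. 6] bounds the joint state and parameter error by
$$\|e_t\|\le \text{const}\cdot\mu^{kN/2}\|e_0\|,\qquad\mu<1.\tag{3}$$
Here $k$ counts the times among $t,t-N,\dots$ at which the optimal and the true trajectory form an excited pair.

Our lower bounds concern systems of the form
$$x_{t+1}=(1-s_t)\,g(x_t,d_t,v_t,p)+w'_t,\qquad y_t=s_t\,(p+C_tx_t+w''_t).\tag{4}$$
The input is $u=(s,C,d,v)$, where $s\in\{0,1\}$ and $C\in\{0,1\}^{o\times n}$ selects $o$ distinct components of the state. A time with $s_t=1$ is a *readout*: it produces a measurement and resets the state. We use three choices of $g$.

- **(P) Polynomial.** Let $n\ge o$ and $g=(d^\top p)x+v$, where $d$ is a coordinate unit vector, $\|v\|\le\frac1{32}$, $\mathbb P=[\frac1{32},\frac1{16}]^o$, and $\mathbb X=\{\|x\|\le\frac1{20}\}$.
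- **(S) Finitely smooth.** Let $n=o=1$ and $g=\frac x{16}+v\max\{p-d,0\}^\nu$ for an integer $\nu\ge2$, where $d\in[0,1]$, $|v|\le\frac1{32\nu}$, $\mathbb P=[0,1]$, and $\mathbb X=\mathbb R$.
- **(L) Lipschitz.** Let $n=o=1$ and $g=\lambda x+\min\{v,p\}$ for some $\lambda\in(0,1)$, where $v\in[0,1]$, $\mathbb P=[0,1]$, and $\mathbb X=\mathbb R$.

In each case $\|\Delta g\|\le\lambda\|\Delta x\|+c_p\|\Delta p\|$, with $(\lambda,c_p)$ equal to $(\frac1{16},\frac1{20})$, $(\frac1{16},\frac1{32})$, and $(\lambda,1)$, respectively. Hence (2) holds with $U=\|\Delta x\|^2$ and any $\eta_{\rm x}\in(\lambda^2,1)$. If $\tau-1$ is a readout, iterating (4) gives
$$\tfrac12\|\Delta p\|\le\lambda^{N-1}\|\Delta x_{\tau-N}\|+\|\Delta y_{\tau-1}\|+\|\Delta w''_{\tau-1}\|+\sum_{j=1}^{N-1}\lambda^{j-1}\|\Delta w'_{\tau-1-j}\|.\tag{5}$$
For (P) and (S) this uses $c_p/(1-\lambda)\le\frac1{16}$, and for (L) it uses that $g$ is nondecreasing in $p$. The factor $\frac12$ can be dropped for (L) and for $N=1$.

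By the Cauchy–Schwarz inequality, *every* pair on such a window is excited, for any $\eta_{\rm p}\in(\lambda^2,1)$ and weights independent of $N$. Excitation monitoring is thus trivial in these examples.

Fix $0=\tau_0<\tau_1<\cdots$, and let the readouts occur at $\tau_k-1$ for $k\ge1$. The numbers $\tau_{k+1}-\tau_k$ are the *gaps*. A *nominal run* is a trajectory of (4) with these readouts, $x_0=0$, and $w=0$. By (5) with $N=\tau_1$, the data of a nominal run determine $p$ exactly at time $\tau_1$. Any error that an estimator is forced to make is therefore caused by its memory.

**Definition 2 (Estimator with $m$ registers).** Fix integers $m,L\ge1$. A time $t$ is *idle* if $[t-L+1,t]$ contains no readout. An estimator with $m$ registers has a state $\chi_t=(\sigma_t,\xi_t)$, with $\sigma_t$ in an arbitrary set and $\xi_t\in\mathbb R^m$. It starts from a fixed $\chi_0$ and obeys
$$\chi_{t+1}=F_t(\chi_t,u_t,y_t),\qquad\hat p_t=H_t(\chi_t).$$
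At idle times, $\sigma_{t+1}=\sigma_t$, and $\xi_{t+1}$ is continuous in $(\xi_t,u_t,y_t)$. Nothing else is required of $F_t$ and $H_t$.

The variable $\sigma$ generalizes the frozen parameter prior of [1]. It may hold all past readouts, together with the register contents at those times. The estimator may also know the readout times in advance. Some regularity at idle times is indispensable, because a single discontinuously updated register could encode the whole input history.

**Definition 3 (Order).** The order of an estimator is the infimum over all nominal runs of
$$\liminf_{k\to\infty}\ \max\big\{1,\ \ln(1/\|\hat p_{\tau_k}-p\|)\big\}^{1/k}.$$

Geometric decay has order one, and decay like $\exp(-cq^k)$ has order $q$.

## 3 Lower bounds for estimators with finitely many registers

### 3.1 Auxiliary results

The topological ingredient is a variant of Gromov's fiber estimate for the Urysohn width [15], see also [16, Thm. 2.1]. Its proof, and that of Lemma 6, is given in Appendix A.

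**Lemma 4.** *Let $A_0,\dots,A_m$ be nonempty compact convex subsets of Euclidean spaces, and let $F:A_0\times\dots\times A_m\to\mathbb R^m$ be continuous. Then some fiber $F^{-1}(\xi)$ projects onto the whole of some factor $A_j$.*

The next lemma reduces the problem to a single gap.

**Lemma 5.** *Let $r_0>0$ be at most the side of $\mathbb P$, and let $\varphi$ be a positive function. Suppose that for every $k\ge0$, every estimator state $\chi$, and every cube $Q\subseteq\mathbb P$ of side $r\le r_0$, there are a state $\chi^+$ and a cube $Q^+\subseteq Q$ of side $\varphi(r)$ with the following property. For each $p\in Q^+$, some admissible input takes the estimator from $\chi$ at time $\tau_k$ to $\chi^+$ at time $\tau_{k+1}$, when $x_{\tau_k}=0$ and $w=0$.*

*Then, with $r_{k+1}=\varphi(r_k)/3$, there is one nominal run on which $\|\hat p_{\tau_k}-p\|\ge r_k/2$ for all $k\ge1$.*

**Proof.** Start with $\chi_0$ and a cube of side $r_0$, and apply the hypothesis repeatedly. At step $k$, the state $\chi^+$ determines $\hat p_{\tau_{k+1}}$. Two opposite corner subcubes of $Q^+$ of side $r_{k+1}$ are at least $r_{k+1}$ apart. One of them is therefore at distance at least $r_{k+1}/2$ from this estimate, and we continue with it and with $\chi^+$.

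The nested cubes have a common point $p$. The inputs provided for this $p$ can be concatenated, since each readout resets the plant to zero. ∎

For (P), consider a block of $T$ steps without a readout, and number its inputs $v_0,\dots,v_{T-1}$ backwards from the last step. The block maps each component $x$ of the state to
$$p^{\gamma_T}x+X(\mathbf v,p),\qquad X(\mathbf v,p)=\sum_{i=0}^{T-1}v_i\,p^{\gamma_i}.\tag{6}$$
Here $\mathbf v\in\mathbb R^T$ collects the inputs to that component, and $\gamma_i$ is the sum of the last $i$ vectors $d$. Every lattice path $0=\gamma_0,\gamma_1,\dots,\gamma_T$ with coordinate unit steps can be realized.

**Lemma 6.** *For $q\ge1$ there are a path $\gamma_0,\dots,\gamma_T$ and constants $\kappa,r_0\in(0,\frac1{32}]$ and $B\ge1$, depending only on $o$ and $q$, with the following property. Every cube $Q\subseteq\mathbb P$ of side $r\le r_0$ contains cubes $Q_1,\dots,Q_{D_q}$ of side $\kappa r$ such that, for all $p^{(l)}\in Q_l$ and $\eta\in\mathbb R^{D_q}$, some $\mathbf v$ satisfies*
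$$X(\mathbf v,p^{(l)})=\eta_l\ \text{ for all }l,\qquad\|\mathbf v\|_\infty\le Br^{-q}\|\eta\|_\infty,\qquad\sup_{Q}|X(\mathbf v,\cdot)|\le B\|\eta\|_\infty .$$
*Moreover, $\mathbf v$ depends continuously on the points $p^{(l)}$ and on $\eta$.*

### 3.2 Analysis of the polynomial system

**Theorem 7.** *Consider (P), and let $q\ge1$ be an integer. There are $T_*$ and $K$, depending only on $n,o,q$, such that the following holds whenever all gaps are at least $L+T_*$. For every estimator with*
$$m<(n-o+1)D_q$$
*registers, there is a nominal run on which*
$$\|\hat p_{\tau_k}-p\|\ge\exp\big(-K(1+q+\dots+q^k)\big)\quad\text{for all }k\ge1.$$
*In particular, the order of the estimator is at most $q$.*

Three features of this statement are worth noting.

1. The initial state is known, there are no disturbances, and every readout excites all trajectory pairs.
2. The constants do not depend on the estimator or on its modulus of continuity.
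3. The gaps may be arbitrarily long, so waiting for transients to decay does not help.

**Proof of Theorem 7.** We verify the hypothesis of Lemma 5 with $\varphi(r)=\kappa'r^q$. We fix the input pattern, hide one state component in each of $o$ blocks, and then use these components to cancel the parameter in the readout.

**Part 1.** Take the path and the constants of Lemma 6, and put $T_*=oT$. The $oT$ steps before the readout at $\tau_{k+1}-1$ are idle. Divide them into $o$ blocks of the form (6). Before these blocks, apply a fixed input with $v=0$. Keep $C$ fixed until the readout. The plant then enters the first block at $x=0$, and the estimator enters it in a state $\chi^0$ that does not depend on $p$. All outputs before the readout are zero.

The contribution $Y_i^j(p)$ of block $j$ to component $i$ at the readout has the form $p^{(o-j)\gamma_T}X(\mathbf v,p)$. The first factor is continuous and lies in $[32^{-oT},1]$. After replacing $B$ by $32^{oT}B$, Lemma 6 therefore holds for each $Y^j_i$ in place of $X$.

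Choose $0<\kappa'\le\kappa^o$ such that
$$\sqrt n\,B(B+1)^{o-1}\kappa^{-q(o-1)}\kappa'\le\tfrac1{32},\tag{7}$$
and set $r^+=\kappa'r^q$, $\delta_j=(B+1)^{j-1}r^+$, and $Q^0=Q$.

**Part 2.** For $j=1,\dots,o$, we construct a cube $Q^j\subseteq Q^{j-1}$ of side $\kappa^jr$, a new component $i_j$, and a state $\chi^j$ with the following property.

> (∗) For all $p\in Q^j$ and $|\eta|\le\delta_j$, some admissible input on block $j$ takes the estimator from $\chi^{j-1}$ to $\chi^j$ and satisfies $Y^j_{i_j}(p)=\eta$. It also satisfies $Y^j_i(p)=0$ for $i\in\{i_1,\dots,i_{j-1}\}$ and $|Y^j_i(p)|\le B\delta_j$ for all $i$.

Apply Lemma 6 to $Q^{j-1}$ to obtain subcubes $Q_l$. There are $(n-j+1)D_q\ge m+1$ pairs $(i,l)$ with $i\notin\{i_1,\dots,i_{j-1}\}$. Select $m+1$ of them, and assign to each the set $A_{(i,l)}=Q_l\times[-\delta_j,\delta_j]$.

A point in the product of these sets prescribes an interpolation node and a value for each selected pair. For each unselected pair, prescribe the center of $Q_l$ and the value zero. Lemma 6, applied to each component not yet chosen, turns these data continuously into an input block. The components $i_1,\dots,i_{j-1}$ receive zero input. By (7), the block is admissible.

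During the block, $\sigma$ is constant and the outputs vanish. The final register contents are thus a continuous function on the product, and this function does not depend on the true parameter. Lemma 4 gives a fiber that projects onto some $A_{(i,l)}$. Let $\chi^j$ be the corresponding estimator state, and put $i_j=i$ and $Q^j=Q_l$. This proves (∗).

**Part 3.** Since $r^+\le\kappa^or$, there is a cube $Q^+\subseteq Q^o$ of side $r^+$. Let $c$ be its center. Given $p\in Q^+$, choose the blocks successively by (∗), with
$$\eta_j=c_j-p_j-\sum_{j'<j}Y^{j'}_{i_j}(p).$$
This is permitted because $|\eta_j|\le r^++B\sum_{j'<j}\delta_{j'}=\delta_j$. Later blocks contribute nothing to component $i_j$, so this component equals $c_j-p_j$ at the readout.

At the readout, use a fixed $d$, the input $v=0$, and the matrix $C$ that selects $(i_1,\dots,i_o)$. Then $y=p+Cx=c$. The estimator state $\chi^o$, the input, and the output are the same for all $p\in Q^+$. Hence so is the next state $\chi^+$.

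**Part 4.** Lemma 5 applies with $r_{k+1}=\kappa'r_k^q/3$. Thus
$$\ln(1/r_k)=q^k\ln(1/r_0)+(1+q+\dots+q^{k-1})\ln(3/\kappa'),$$
which gives the claim. ∎

### 3.3 Special case: limited smoothness

On (S) and (L), no number of registers lifts the order above the smoothness of the system.

**Theorem 8.** *Let all gaps be at least $L+m+1$. For every estimator with $m$ registers there is a nominal run on which, for all $k\ge1$,*

*(a) $|\hat p_{\tau_k}-p|\ge\exp(-K\nu^k)$ for system (S), where $K$ depends only on $m$ and $\nu$;*

*(b) $|\hat p_{\tau_k}-p|\ge\frac12\big(\frac19(1-\lambda)^2\lambda^m\big)^k$ for system (L).*

**Proof.** Let $Q=[c,c+r]\subseteq[0,1]$. For $i=0,\dots,m$, let $(d_i,v_i)$ be the input $i+1$ steps before the readout. These steps are idle, and all other inputs in the gap are fixed with $v=0$.

It suffices to find intervals $Q_0,\dots,Q_m\subseteq Q$ of length $r^+$, numbers $\bar y_j$, and admissible inputs depending continuously on $(p_0,\dots,p_m)\in\prod_jQ_j$, such that the readout is $\bar y_j$ whenever the parameter is $p_j$. Indeed, Lemma 4 applied to the registers before the readout then shows that some $Q_j$ can serve as $Q^+$ in Lemma 5, with $r_0=1$.

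(a) Put $\varepsilon=r/(3m+3)$, $d_j=c+3j\varepsilon$, $\bar y_j=d_j+\varepsilon$, and $Q_j=[\bar y_j,\bar y_j+r^+]$, where $r^+\le\varepsilon$. The requirement becomes
$$\sum_{i\le j}16^{-i}(p_j-d_i)^\nu v_i=\bar y_j-p_j,\qquad j=0,\dots,m.$$
After division by $\varepsilon^\nu$, this triangular system has diagonal entries at least $16^{-m}$ and all entries at most $(3m+2)^\nu$. Its solution is continuous and satisfies $|v_i|\le K'r^+r^{-\nu}$, with $K'$ depending only on $m$ and $\nu$. It is admissible for $r^+=\kappa'r^\nu$ with $\kappa'$ small. The bound follows as in Part 4 above.

(b) Put $r^+=\frac13(1-\lambda)^2\lambda^mr$. Place consecutive intervals $V_0,Q_0,\dots,V_m,Q_m$ in $Q$, with $|Q_j|=r^+$ and $|V_j|=2\lambda^{-j}r^+/(1-\lambda)$. They fit, since their total length is at most $3\lambda^{-m}r^+/(1-\lambda)^2=r$. If $v_i\in V_i$ for all $i$ and $p\in Q_j$, the readout is
$$y=\theta_jp+\sum_{i\le j}\lambda^iv_i,\qquad\theta_j=1+\sum_{i=j+1}^m\lambda^i\le\frac1{1-\lambda}.$$
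Let $c_j$ and $\bar v_j$ be the centers of $Q_j$ and $V_j$. With $\epsilon_j=\theta_j(p_j-c_j)$ and $\epsilon_{-1}=0$, choose
$$v_j=\bar v_j-\lambda^{-j}(\epsilon_j-\epsilon_{j-1})\in V_j.$$
The sum telescopes, and the readout for $p=p_j$ is the constant $\bar y_j=\theta_jc_j+\sum_{i\le j}\lambda^i\bar v_i$. Lemma 5 gives the claim. ∎

## 4 Moving horizon estimation with a polynomial prior

### 4.1 Design

We return to the general system (1) and fix an integer $q\ge1$.

**Assumption 9 (Smooth observer).** The set $\mathbb P$ is compact and convex, $\Xi\supseteq\mathbb X$ is a closed convex set, and both have nonempty interior. There are a map $\phi(z,u,y,p)$ with values in $\Xi$ and constants $\lambda\in(0,1)$, $c_p,c_w>0$ such that, for $z,\tilde z\in\Xi$ and $p,\tilde p\in\mathbb P$,
$$\|\phi(z,u,y,p)-\phi(\tilde z,u,y,\tilde p)\|\le\lambda\|z-\tilde z\|+c_p\|p-\tilde p\|,$$
$$\|\phi(x,u,h(x,u,w,p),p)-f(x,u,w,p)\|\le c_w\|w\|\quad\text{on }\mathbb Z.$$
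The derivatives of $\phi$ in $(z,p)$ of orders $1,\dots,q-1$ exist and are bounded and Lipschitz in $(z,p)$, uniformly in $(u,y)$.

**Remark 10.** Suppose that $\mathbb X=\mathbb R^n$, $0\in\mathbb W$, $h=Hx+Gw$ with $H$ of full row rank, and (2) holds with $U=\|\Delta x\|^2$. Then $\phi=f(z+H^\dagger(y-Hz),u,0,p)$ satisfies both inequalities. This follows from (2), because the projection $z\mapsto z+H^\dagger(y-Hz)$ is nonexpansive and makes the outputs agree. The map $\phi$ inherits bounds on its derivatives from $f$.

Let $z_t(\cdot)$ solve $z_{t+1}(p)=\phi(z_t(p),u_t,y_t,p)$, starting from a constant function. Let $\pi_t$ be its Taylor polynomial of degree $q-1$ at the current parameter estimate $\bar p$. By the chain rule, the $nD_{q-1}$ coefficients of $\pi_{t+1}$ are determined by those of $\pi_t$ and by $(u_t,y_t,\bar p)$. The state prior is the function
$$\bar x_t(p)=\pi_t(\operatorname{sat}(p)),$$
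where $\operatorname{sat}$ is the projection onto the ball of radius $\rho$ around $\bar p$. Put
$$\ell=\frac{c_p}{1-\lambda},\qquad\omega(r)=r\min\{1,r/\rho\}^{q-1}.$$

**Lemma 11.** *Under Assumption 9, $z_t$ is $\ell$-Lipschitz. There is $\rho>0$, independent of $t$, the data, the starting value, and $\bar p$, such that $\bar x_t$ is $2\ell$-Lipschitz on $\mathbb P$ and*
$$\|\bar x_t(p)-z_t(p)\|\le\ell\,\omega(\|p-\bar p\|).$$

The proof is in Appendix A, and we fix this $\rho$.

Let $\tau_1<\tau_2<\cdots$ be update times. Put $t_0=\tau_0=0$, $t_k=\tau_k-N$ for $k\ge1$, and $T_k=t_{k+1}-t_k$. We require $T_k\ge N$. Start with $\bar p=\hat p_0\in\mathbb P$ and $z_0\equiv\hat x_0\in\mathbb X$. At time $\tau_k$, $k\ge1$, minimize
$$J=a^2\|\hat x-\bar x_{t_k}(\hat p)\|^2+b^2\|\hat{\mathbf w}\|^2\tag{8}$$
over all trajectories in $\mathbb Z$ on $[t_k,\tau_k-1]$ that have the measured inputs and outputs. Here $\hat x$, $\hat p$, and $\hat{\mathbf w}$ are the initial state, the parameter, and the stacked disturbances, and $a,b>0$ are weights. A minimizer exists: the feasible set is closed and contains the true trajectory, and the sublevel sets are bounded.

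Denote the optimal values by $\hat x^k$ and $\hat p^k$. Set $\bar p=\hat p^k$, and restart the observer with $z_{t_k}\equiv\hat x^k$. Until the next update, the estimates are $\hat p_t=\bar p$ and $\hat x_t=z_t(\bar p)$. At time $t$, the scheme stores only $\bar p$, the polynomial $\pi_{t-N+1}$, and the last $N-1$ input-output pairs.

As in [1], we assume that updates take place only when the optimal and the true trajectory are excited. The form we need is
$$\|\Delta p\|\le a\|\Delta x_{t_k}\|+b\|\Delta\mathbf w\|.\tag{9}$$
Since the outputs agree, Definition 1 implies (9) with
$$a^2=\eta_{\rm p}^N\,\frac{\lambda_{\max}(P_{\rm p})}{\lambda_{\min}(S_{\rm p})},\qquad b^2=\frac{\lambda_{\max}(Q_{\rm p})}{\lambda_{\min}(S_{\rm p})}.$$

### 4.2 Stability analysis

Let $E_k=\max\{\|\hat p^k-p\|,\ a\|\hat x^k-x_{t_k}\|\}$, where $(\hat x^0,\hat p^0)$ is the initial guess. Let $\mathbf w_k$ stack the true disturbances of the $k$-th window, and put
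$$W_k(t)=c_w\sum_{j=t_k}^{t-1}\lambda^{t-1-j}\|w_j\|.$$

**Theorem 12.** *Let Assumption 9 hold, let (9) hold at every update, and suppose that $\ell a\le\frac1{16}$ and $\lambda^N\le\frac1{16}$. Then, for all initial guesses and admissible disturbances,*
$$E_{k+1}\le3\ell a\,\omega(E_k)+3\lambda^{T_k}E_k+3aW_k(t_{k+1})+3b\|\mathbf w_{k+1}\|.\tag{10}$$
*From time $\tau_k$ until the next update, if there is one, $\|\hat p_t-p\|\le E_k$ and*
$$\|\hat x_t-x_t\|\le(\ell+\lambda^{t-t_k}/a)E_k+W_k(t).\tag{11}$$

With $a$ taken from Definition 1, both conditions hold for all large $N$. The first two terms in (10) sum to at most $3(\ell a+\lambda^N)E_k\le\frac38E_k$. The scheme thus keeps a bounded error under bounded disturbances and contracts at each update, like that of [1]. In addition, the first term is of order $E_k^q$ for small errors.

**Proof.** Assumption 9 gives, at the true parameter,
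$$\|z_t(p)-x_t\|\le\lambda^{t-t_k}E_k/a+W_k(t).\tag{12}$$
Since $z_t$ is $\ell$-Lipschitz, (11) follows.

Consider update $k+1$, and suppress the time index $t_{k+1}$. Put $e=\|\bar x(p)-x\|$ and $R=ae+b\|\mathbf w_{k+1}\|$. The true trajectory is feasible, so the optimal cost is at most $R^2$. The minimizer therefore satisfies
$$a\|\hat x-\bar x(\hat p)\|\le R,\qquad a\|\hat x-\bar x(\hat p)\|+b\|\hat{\mathbf w}\|\le\sqrt2R.$$
Lemma 11 and $2\ell a\le\frac18$ yield
$$a\|\hat x-x\|\le a\|\hat x-\bar x(\hat p)\|+\tfrac18\|\hat p-p\|+ae.\tag{13}$$
Inserting (13) into (9) gives $\frac78\|\hat p-p\|\le(1+\sqrt2)R$, and hence $\|\hat p-p\|\le3R$. Then (13) gives $a\|\hat x-x\|\le3R$. Using Lemma 11 to bound $e$, we obtain
$$E_{k+1}\le3R\le3\ell a\,\omega(E_k)+3a\|z(p)-x\|+3b\|\mathbf w_{k+1}\|.\tag{14}$$
Together with (12), this proves (10). ∎

**Corollary 13.** *In Theorem 12, let $q\ge2$, $w=0$, and $T_k\ge q^k$ for all $k$. Then there is $k_0$ such that $E_k\le\rho\,2^{-q^{k-k_0}}$ for all $k\ge k_0$.*

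**Proof.** Since $E_k\le(\frac38)^kE_0$, we can choose $k_0\ge1$ with $E_{k_0}\le\rho/2$ and $\lambda^{q^{k_0-1}}\le\frac14$. Suppose the bound holds at $k\ge k_0$, and put $\epsilon=2^{-q^{k+1-k_0}}\le\frac14$. Then $\omega(E_k)\le\rho\epsilon$ and $\lambda^{T_k}\le\epsilon^2$. By (10), $E_{k+1}\le\frac3{16}\rho\epsilon+\frac32\rho\epsilon^2\le\rho\epsilon$. ∎

## 5 Optimal rates for the examples

**Corollary 14.** *Let all gaps exceed a sufficiently large constant depending only on $n,o,m,L$. Among the estimators with $m$ registers, the following holds.*

*(a) On (P), the optimal order is exactly $q$ whenever*
$$nD_{q-1}\le m<(n-o+1)D_q.$$
*For $o=1$ and $m\ge n$, it is $\lfloor m/n\rfloor$.*

*(b) On (S), the optimal order is exactly $\nu$ for every $m\ge\nu$.*

*(c) On (L), if $\lambda^{m-1}\le(1-\lambda)/16$, the least worst-case error over nominal runs at time $\tau_k$ lies between*
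$$\frac12\left(\frac{(1-\lambda)^2}9\,\lambda^m\right)^k\quad\text{and}\quad\left(\frac3{\lambda(1-\lambda)}\,\lambda^m\right)^k.$$

**Proof.** The impossibility statements are Theorems 7 and 8. For achievability, use Section 4 with $\phi=(1-s)g$, $\Xi=\mathbb X$, and $\hat x_0=0$. On a nominal run, each readout resets both the plant and the observer. The last two terms in (14) therefore vanish, and $E_{k+1}\le3\ell a\,\omega(E_k)$ without any growth condition on the gaps.

For (P) with any $q$, and for (S) with $q=\nu$, Assumption 9 holds with $\ell\le\frac1{16}$ and $\lambda=\frac1{16}$. By (5), we may take $N=1$ and $a=b=1$. No data are buffered, $\bar p$ is stored in $\sigma$, and the $nD_{q-1}$ coefficients are updated continuously. The recursion gives $E_k\le(\frac3{16})^kE_0$, and $E_{k+1}/\rho\le(E_k/\rho)^q$ once $E_k\le\rho/2$. The order is thus at least $q$. For $o=1$, the range in (a) is $nq\le m<n(q+1)$.

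For (L), take $q=1$, $N=m$, $a=\lambda^{m-1}$, $b^2=1+(1-\lambda^2)^{-1}$, and $\ell=1/(1-\lambda)$. The registers hold one observer state and $m-1$ values of $v$. The readout times are known, the outputs between readouts vanish, and $\phi$ does not use $y$, so no other data need to be buffered. Since $E_0\le1$, we get $E_k\le(3\ell a)^k$. ∎

For instance, with $n=10$ states and $o=2$ parameters, the optimal order on (P) is one for $10\le m\le26$, two for $30\le m\le53$, and three for $60\le m\le89$. For fixed $n\ge o$ and $m\to\infty$, our two bounds on the order are asymptotic to $(o!\,m/n)^{1/o}$ and $(o!\,m/(n-o+1))^{1/o}$. The ratio of these expressions is at most $o^{1/o}<1.45$.

**Remark 15 (Optimality of the exponent in [1]).** Apply the scheme of [1] to (L), with all $\tau_k$ multiples of $N\ge2$ and gaps of at least $2N$. Its estimates at multiples of $N$ depend only on each other and on the data. In a window that ends with a readout, its excitation test holds by (5). In a window without a readout, the unique minimizer simulates the model from the priors, so the parameter prior is unchanged whatever the test returns.

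These estimates therefore come from an estimator with $L=1$ and $m=N$ registers: one state prior and $N-1$ inputs. Choose the discount factors of [1] slightly above $\lambda^2$. Then $\mu$ tends to the discount factor of the parameter prior as $N\to\infty$. For any $\epsilon>0$ and all large $N$, (3) thus gives the rate $(\lambda+\epsilon)^{kN}$.

By Theorem 8(b), if $0<\epsilon<\lambda$ and $N$ is large, no estimator with $N$ registers achieves $O((\lambda-\epsilon)^{kN})$. On this system, storing raw data in a moving window is an asymptotically optimal use of memory.

## 6 Conclusion

Under the assumptions of [1] alone, geometric decay in the number of excited windows cannot be improved by deterministic estimators with finitely many continuously updated registers. For systems with a smooth contracting observer and a compact convex parameter set, a polynomial state prior gives doubly exponential disturbance-free decay under rare excitation and preserves robustness. On our polynomial example with one parameter, each further unit of order costs exactly $n$ registers, so no continuous compression has a higher order than the Taylor coefficients. The exact order for several parameters remains open outside the ranges of Corollary 14(a). Our lower bounds do not cover randomized estimators.

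## A Proofs of Lemmas 4, 6, and 11

**Proof of Lemma 4.** Write $A=\prod_jA_j$, and suppose the claim fails. For each $\xi\in F(A)$ and each $j$, choose a point $a_j(\xi)\in A_j$ missed by the projection of $F^{-1}(\xi)$. The sets $F(\{a\in A:a_j=a_j(\xi)\})$ are compact and do not contain $\xi$. Hence an open neighborhood $O_\xi$ of $\xi$ avoids all $m+1$ of them. By compactness of $F(A)$, there is $\varepsilon>0$ such that every cube of side at most $\varepsilon$ that meets $F(A)$ lies in some $O_\xi$.

We use the colored covering of Kolmogorov and Ostrand [17]. Let $\theta=1/(2m+2)$, and assign color $j\in\{0,\dots,m\}$ to the cubes
$$\varepsilon\Big(z+\tfrac j{m+1}\mathbf 1+[\theta,1-\theta]^m\Big),\qquad z\in\mathbb I^m.$$
Cubes of one color are disjoint. A real number is at distance less than $\theta$ from $\mathbb I+\frac j{m+1}$ for at most one $j$. The $m$ coordinates of a point thus exclude at most $m$ colors, so the cubes cover $\mathbb R^m$.

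On each of the finitely many cubes of color $j$ that meet $F(A)$, let $G_j$ be the constant $a_j(\xi)$, where $O_\xi$ contains that cube. Extend $G_j$ to a continuous map $\mathbb R^m\to A_j$ by Tietze's theorem followed by projection onto $A_j$. By Brouwer's theorem, some $a\in A$ satisfies $a_j=G_j(F(a))$ for all $j$.

The point $F(a)$ lies in a cube of some color $j$. For the corresponding $\xi$, we have $a_j=a_j(\xi)$ and $F(a)\in O_\xi$. This contradicts the choice of $O_\xi$. ∎

**Proof of Lemma 6.** The points
$$\big(j,\ j^{q+1},\ \dots,\ j^{(q+1)^{o-1}}\big),\qquad j=0,\dots,(q+1)^o-1,$$
start at the origin and increase in every coordinate. Choose the path so that $\gamma_0,\dots,\gamma_{T-1}$ include them.

Substituting these points into a nonzero polynomial of degree at most $q$ gives a polynomial in $j$ of degree less than $(q+1)^o$. It is nonzero, because distinct monomials give distinct exponents in base $q+1$. It therefore cannot vanish at all the listed $j$. The functions $\gamma\mapsto\binom\gamma\alpha$ with $|\alpha|\le q$ are a basis of the polynomials of degree at most $q$. Consequently, there are numbers $\Gamma_{\alpha i}$ with
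$$\sum_{i<T}\Gamma_{\alpha i}\binom{\gamma_i}{\alpha'}=\begin{cases}1,&\alpha=\alpha',\\0,&\alpha\ne\alpha',\end{cases}\qquad|\alpha|,|\alpha'|\le q.$$

Write $Q=c+[0,r]^o$ and $p=c+r\zeta$, and define
$$\psi_\alpha(p)=r^{-|\alpha|}c^\alpha\sum_{i<T}\Gamma_{\alpha i}\,c^{-\gamma_i}p^{\gamma_i}.$$
The binomial expansion $c^{-\gamma}p^\gamma=\sum_{\alpha'}\binom\gamma{\alpha'}c^{-\alpha'}(r\zeta)^{\alpha'}$ shows that $\psi_\alpha(p)=\zeta^\alpha+O(r)$ on $Q$. The coefficients of the monomials $p^{\gamma_i}$ in $\psi_\alpha$ are $O(r^{-q})$. Both estimates are uniform in $c\in[\frac1{32},\frac1{16}]^o$.

The monomials $\zeta^\alpha$ are linearly independent on $(0,1)^o$. We can thus fix points $\zeta_1,\dots,\zeta_{D_q}$ there for which the matrix $(\zeta_l^\alpha)$ is invertible. Let $Q_l$ have center $c+r\zeta_l$ and side $\kappa r$. For $\kappa$ and $r_0$ small, $Q_l\subseteq Q$, and the matrix $(\psi_\alpha(p^{(l)}))$ differs from $(\zeta_l^\alpha)$ by $O(\kappa+r_0)$. Its inverse is then uniformly bounded and continuous in the nodes.

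The combination of the $\psi_\alpha$ that interpolates $\eta$ has coefficients $O(\|\eta\|_\infty)$. Its coefficients with respect to the monomials $p^{\gamma_i}$ form the required $\mathbf v$. ∎

**Proof of Lemma 11.** The Lipschitz constants of $z_t$ start at zero and satisfy $L_{t+1}\le\lambda L_t+c_p$, so they are at most $\ell$. For $q=1$, the prior is the constant $z_t(\bar p)$ and the claim holds for any $\rho$.

Let $q\ge2$. For $1\le j\le q-1$, the chain rule gives
$$\partial^jz_{t+1}=\partial_z\phi\cdot\partial^jz_t+R_{j,t}.$$
Here $R_{j,t}$ is a fixed polynomial in the derivatives of $\phi$ of orders $1,\dots,j$ and of $z_t$ of orders $1,\dots,j-1$. We argue by induction on $j$. The functions $R_{j,t}$ and $\partial_z\phi$, evaluated along $z_t$, are uniformly bounded and Lipschitz in $p$, and $\|\partial_z\phi\|\le\lambda$. First the supremum norm and then the Lipschitz constant of $\partial^jz_t$ therefore obey a recursion $L_{t+1}\le\lambda L_t+\text{const}$. Both are uniformly bounded.

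Taylor's theorem now gives a uniform $M$ such that, on $\mathbb P$,
$$\|z_t(p)-\pi_t(p)\|\le M\|p-\bar p\|^q,\qquad\|\partial z_t(p)-\partial\pi_t(p)\|\le M\|p-\bar p\|^{q-1}.$$
Choose $\rho$ with $M\rho^{q-1}\le\ell$. The map $\operatorname{sat}$ is nonexpansive and sends $\mathbb P$ into the convex set $\{p\in\mathbb P:\|p-\bar p\|\le\rho\}$. On that set $\|\partial\pi_t\|\le2\ell$, so $\bar x_t$ is $2\ell$-Lipschitz.

Finally, let $r=\|p-\bar p\|$. If $r\le\rho$, the error $\|\bar x_t(p)-z_t(p)\|$ is at most $Mr^q\le\ell\omega(r)$. If $r>\rho$, it is at most $\ell(r-\rho)+M\rho^q\le\ell r=\ell\omega(r)$. ∎
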